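# PLS-Completeness of Tuning the Jain–Vazirani Algorithm to Open Exactly k Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Vazirani asked whether their primal-dual algorithm can be given a facility price at which it opens exactly $k$ facilities. This would improve their $k$-median guarantee from 6 to 3. We keep their dual growth rule, and allow any maximal independent set in the pruning phase and a small perturbation of the costs. For every nontrivial $k$ a suitable run then exists, and we show that finding one is PLS-complete. Hardness persists when the costs are integers of size $O(n^2)$, each cost may be changed by 1, and $k\pm k^{1-\delta}$ facilities are accepted, for any fixed $\delta>0$. We also show that the factor 6 is tight for the randomized version of their $k$-median algorithm, with its prescribed assignment of cities and one admissible pruning rule.

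## 1 Introduction

In the metric $k$-median problem, at most $k$ facilities are to be opened so that the total distance from the cities to the open facilities is as small as possible. Jain and Vazirani [10] replace the bound $k$ by a price $z$ per facility and run a facility location algorithm with two phases. The first grows a dual solution, and the second opens a maximal independent set in a conflict graph. If this set has exactly $k$ members, its cost is within a factor of 3 of the optimum. Otherwise two solutions are combined by rounding, which raises the guarantee to 6.

Their paper raises two questions about this loss. Can the price be found, and the algorithm steered, so that exactly $k$ facilities open (Sections 3.1 and 7 of [10])? And is 6 tight for the complete algorithm (Section 3.5)?

The work closest to ours is that of Archer, Rajagopalan and Shmoys [2] on the first question. They showed that a suitable price exists if the instance is slightly perturbed and the second phase takes a maximum independent set. This bounds the integrality gap by 3, but their procedure takes exponential time. The NP-hardness of maximum independent set does not settle the matter, since *any* maximal independent set of size $k$, at *any* price, would do. To our knowledge, no hardness result was known for this search problem.

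We show that it is complete for PLS, the class of polynomial local search problems [11]. It therefore has a polynomial time algorithm if and only if every problem in PLS does. The lower bound covers every method of choosing the price, the perturbation and the independent set. It survives rounding the costs to polynomial precision. It also survives missing $k$ by $k^{1-\delta}$, so the pseudo-approximation technique of Li and Svensson [12] does not get around it.

The theorem concerns the dual growth rule of [10], and does not bound the approximability of $k$-median itself. Ahmadian, Norouzi-Fard, Svensson and Ward [1] reduced the loss to $1+\epsilon$ by constructing the duals differently. Cohen-Addad, Grandoni, Lee, Schwiegelshohn and Svensson [6] obtained a factor of $2+\epsilon$ from a greedy algorithm redesigned to have few adaptive phases. Recent preprints go below 2 [4] and announce $1+2/e+\epsilon$ [13]. Both [1] and [6] motivate their changes by the sensitivity of the classical algorithms to the price. For the algorithm of [10], our theorem shows that some change is necessary, unless PLS is easy.

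Earlier lower bounds address other steps. Gowda, Pensyl, Srinivasan and Trinh [9] bound the loss in rounding a pair of solutions. Brauer [3] proves PLS-completeness for the single-swap heuristic, where a local optimum is part of the problem statement. Our problem asks only for a set of a given size.

On the second question, [10] gives a tight example for randomized rounding in isolation. We give tree metrics on which the complete randomized algorithm, with a fixed greedy rule for the second phase, has expected ratio tending to 6. The example does not cover the derandomized algorithm, or reassignment of cities to their nearest open facilities.

## 2 The exact price problem

An instance has $n_f$ facilities, $n_c$ cities and connection costs $c_{ij}$. Let $n=n_f+n_c$ and $m=n_fn_c$. The instance is *metric* if $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$ for all facilities $i,i'$ and cities $j,j'$. Write $a^+=\max(a,0)$.

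### 2.1 The algorithm

We recall the algorithm of [10] for opening costs $f_i\ge0$.

**Algorithm 1**

**Phase 1.** Each city $j$ has a variable $\alpha_j$, which equals the current time until $j$ *stops*. The city contributes $(\alpha_j-c_{ij})^+$ to facility $i$. Edge $(i,j)$ is *tight* if $\alpha_j\ge c_{ij}$ and *special* if $\alpha_j>c_{ij}$. Facility $i$ is *paid* from the time $t_i$ at which its contributions total $f_i$. A city stops once it has a tight edge to a paid facility, which is called its *witness*. The phase ends when all cities have stopped.

**Phase 2.** Let $H$ be the graph on the paid facilities in which two are adjacent if some city has special edges to both. Open any maximal independent set $I$ of $H$.

We will use three immediate facts. No facility receives more than $f_i$. If $i$ is the witness of $j$, then $\alpha_j=\max(c_{ij},t_i)$. If $(i,j)$ is special and $i$ is paid, then $\alpha_j\le t_i$.

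### 2.2 The problem

Let each city select its nearest facility, with ties going to the highest index, and let $k_0$ be the number of facilities selected. For $k\ge k_0$ these facilities solve the $k$-median problem optimally, so we assume $1\le k\le k_0$.

An *$\epsilon$-perturbation at price $z\ge0$* consists of nonnegative costs $c'_{ij}$ and $f_i$ with $|c'_{ij}-c_{ij}|\le\epsilon$ and $|f_i-z|\le\epsilon$.

**EXACT PRICE.** We are given a metric instance with positive integer costs, an integer $1\le k\le k_0$ and a rational $\epsilon>0$. Find a price $z$, an $\epsilon$-perturbation at that price, and a set $I$ of exactly $k$ facilities that Algorithm 1 can open on the perturbed instance.

If $c'$ is metric and every $f_i$ equals $z$, then by Section 3.1 of [10], $I$ is a 3-approximate $k$-median solution for $c'$. Our existence proof produces a solution of this restricted kind. Our hardness proof applies to all solutions.

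## 3 Membership in PLS

Using a perturbation to obtain existence is the idea of [2], and repairing an independent set as the graph changes is an idea of [1]. We give a full proof because we need bounds on the precision. In this section all opening costs equal $z>0$, and $H(z)$ denotes the resulting graph. A sensitivity bound of the following kind was used by Charikar and Guha [5].

**Lemma 2** *For fixed connection costs, the duals $\alpha,\alpha'$ at prices $z,z'$ satisfy $|\alpha_j-\alpha'_j|\le2^{n_c}|z-z'|$ for every $j$.*

**Proof :** Order the cities by $\min(\alpha_j,\alpha'_j)$, and let $\Delta_j=|\alpha_j-\alpha'_j|$. Consider a city $j$ with, say, $\alpha_j<\alpha'_j$. Let $i$ be its witness at price $z$, and let $S$ consist of $j$ and the cities with special edges to $i$ at that price. Then $\sum_{l\in S}(\alpha_l-c_{il})=z$.

Every $l\in S$ has $\alpha_l\le\alpha_j$, so if $\alpha'_l<\alpha_l$ then $l$ precedes $j$. Hence
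$$z'\ \ge\ \sum_{l\in S}(\alpha'_l-c_{il})\ \ge\ z+\Delta_j-\sum_{l\text{ before }j}\Delta_l .$$
The bound follows by induction along the order. □

Let $\Gamma=(n_c+1)^{n_c+1}$, and let $\xi$ be the largest reciprocal of an integer with $\xi\le\min(\epsilon/2,\,1/(4m\Gamma))$. Number the edges $e=1,\dots,m$ in order of facility index and set
$$c'_e=c_e+\xi+\xi^{e+1}. \tag{1}$$
Each cost rises by between $\xi$ and $2\xi$, so $c'$ is metric. Each city now has a unique nearest facility, the one it selected before. All costs are multiples of $1/D$, where $D=\xi^{-(m+1)}$.

Moreover, $\sum_e\lambda_ec'_e\ne0$ for integers $|\lambda_e|\le\Gamma$ that are not all zero. Indeed, this sum is a nonzero integer polynomial in $\xi$ whose nonconstant coefficients are at most $m\Gamma$ in absolute value, so its lowest nonzero term dominates. We use the costs $c'$ for the rest of the section.

**Lemma 3** *Let $\sigma=1/(2\Gamma^2D)$. Any independent set of $H(z)$ becomes an independent set of $H(z+\sigma)$ after at most one vertex is deleted.*

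**Proof :** An *event* at price $z$ is a paid facility, or an edge with $\alpha_j=c'_{ij}$ at the end of Phase 1. Let $q$ be the number of distinct values among the $\alpha_j$. Each value is the time of an event, so there are at least $q$ events.

Each event gives a linear equation in these $q$ values and $z$, namely
$$\alpha_j=c'_{ij}\qquad\text{or}\qquad\sum_{j:(i,j)\text{ special}}\alpha_j-z=\sum_{j:(i,j)\text{ special}}c'_{ij}.$$
The right sides are sums over pairwise disjoint nonempty sets of edges. All minors of the coefficient matrix are at most $\Gamma$ in absolute value. A dependence among the left sides would therefore give a relation of the kind excluded above. So the left sides are independent, and there are at most $q+1$ events.

Call $z$ *critical* if there are exactly $q+1$ events. By Cramer's rule, $Dz$ is then a fraction with denominator at most $\Gamma$. Distinct critical prices thus differ by at least $2\sigma$.

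Now let $z'$ be sufficiently close to $z$. By Lemma 2, unpaid facilities remain unpaid, special edges remain special, non-tight edges remain non-tight, and distinct dual values remain distinct. So the events at $z'$ form a subset of those at $z$, of size at least $q$.

If $z$ is not critical, no event is lost and $H(z')=H(z)$. If $z$ is critical, at most one event is lost. In that case $H(z')$ equals $H(z)$, or arises from it by deleting one vertex or by adding edges at one vertex.

It follows that $H$ is constant between critical prices. The interval $[z,z+\sigma]$ contains at most one critical price $z^*$. An independent set of $H(z)$ is independent in $H(z^*)$, and it loses at most one vertex in passing to $H(z+\sigma)$. □

**Theorem 4** *Every instance of EXACT PRICE has a solution with the costs (1) and all $f_i=z$. The problem belongs to PLS.*

**Proof :** At $z=\sigma$ we have $\alpha_j\le\min_ic'_{ij}+\sigma$. Distinct costs differ by at least $1/D>\sigma$, so each city has only one tight edge. Hence $H(\sigma)$ consists of $k_0$ isolated vertices.

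Let $\bar z$ be the first multiple of $\sigma$ above $n_c\max_ec'_e$. At this price all edges become special before any facility is paid, so $H(\bar z)$ is complete.

Define a local search problem on the pairs $(z,I)$, where $z\in\{\sigma,2\sigma,\dots,\bar z\}$ and $I$ is a maximal independent set of $H(z)$ with $|I|\ge k$. The objective is to maximize $z$, and $H(\sigma)$ supplies an initial pair.

A pair with $|I|=k$ has no neighbor. If $|I|>k$, then $z<\bar z$. Its neighbor is obtained by moving to $z+\sigma$, deleting at most one vertex as in Lemma 3, and extending greedily to a maximal independent set. All numbers have polynomial length, and every local optimum has $|I|=k$. □

## 4 Hardness

### 4.1 The high level idea

We reduce from FLIP, which is PLS-complete [11]. Its input is a Boolean circuit $\Pi$ computing a function $p:\{0,1\}^d\to\{0,\dots,P-1\}$. The goal is to find a *local optimum*, a string $w$ with $p(w^i)\le p(w)$ for all $i$. Here $w^i$ is $w$ with bit $i$ flipped.

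We first build an exponentially long sequence of small formulas, each differing from the last in one constraint. We then turn it into a sequence of induced subgraphs of one graph $G$. Their maximal independent sets are large at the start and small at the end, and any one whose size lies in a certain intermediate range reveals a local optimum. Finally, we make Phase 1 decode the price into a position in this sequence and pay for the corresponding vertices of $G$.

### 4.2 From local search to formulas

A *constraint* is a Boolean relation on at most three variables. A *formula* is an array of *positions*, each empty or holding a constraint. A *chain* is a sequence of formulas on a common array and variable set. It starts with the empty formula, ends with an unsatisfiable one, and inserts or removes one constraint at each step.

Consider a step between $\Phi$ and $\Phi\wedge C$, in either direction. A *defect* of this step is a total assignment $a$ satisfying $\Phi$, such that no assignment agreeing with $a$ on the variables occurring in $\Phi$ satisfies $C$.

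**Lemma 5** *For each circuit $\Pi$ there is a chain with polynomially many variables and positions and at most $2^{\mathrm{poly}(|\Pi|)}$ steps. Each formula can be computed in polynomial time from $\Pi$ and its index. The variables include $w_1,\dots,w_d$, and in every defect $w$ is a local optimum.*

**Proof :** For $0\le t\le P$ and $0\le i\le d$, let
$$Q_{t,i}=\{w:p(w)>t\}\ \cup\ \{w:p(w)=t\text{ and }p(w^l)\le t\text{ for all }l\le i\}.$$
The set $Q_{0,0}$ is the whole cube, and $Q_{P,d}$ is empty. We need two more properties.

1. $Q_{t,0}\subseteq Q_{t-1,d}$, and the difference consists of local optima.
2. $Q_{t,i-1}$ and $Q_{t,i}$ have the same projection when coordinate $i$ is dropped. Indeed, $Q_{t,i}\subseteq Q_{t,i-1}$, and any $w$ in the difference has $p(w^i)>t$, so $w^i\in Q_{t,i}$.

For one of these sets $Q$, the *block* $B(Q,i)$ is the following list of constraints.

- First come the *definitions*, each setting a new variable to a function of at most two earlier ones. They describe a circuit with inputs $w_l$, $l\ne i$, and outputs $q_0,q_1$. Output $q_\beta$ says whether setting $w_i=\beta$ puts $w$ in $Q$.
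- Next comes the *test* $q_0\vee q_1$.
- Last comes the *selector* $q_{w_i}=1$, the only constraint of the block in which $w_i$ occurs.

A whole block thus expresses $w\in Q$. Pad all blocks to a common length. We use two *banks*, each with enough positions and private auxiliary variables for one block.

The chain has a round for each pair $(t,i)$ with $0\le t\le P$ and $1\le i\le d$, in lexicographic order. At the start of a round, bank 1 is empty and bank 2 holds the block left by the previous round, if any. The round has six stages.

(a) Insert $B(Q_{t,i-1},i)$ into bank 1, in order.

(b) Empty bank 2, in reverse order.

(c) Remove the selector from bank 1.

(d) Insert the definitions and the test of $B(Q_{t,i},i)$ into bank 2.

(e) Empty bank 1, in reverse order.

(f) Insert the selector of $B(Q_{t,i},i)$ into bank 2.

The last formula expresses $w\in Q_{P,d}$ and is unsatisfiable. All rounds after the first have equal length, so a formula is easily computed from its index.

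A step involving a definition has no defect, because the defined variable does not occur in the smaller formula. In (c) and (f), the smaller formula contains the test and does not mention $w_i$, so some value of $w_i$ satisfies the selector. When a test is inserted in (d) or removed in (e), both lists of definitions and the other test are present. By property 2 they imply it.

When the selector or test is removed in (b), bank 1 forces $w\in Q_{t,i-1}$. This set is contained in the set described by bank 2, so the constraint is implied.

This leaves the test and the selector in (a). A defect there has $w\notin Q_{t,i-1}$, which is impossible in the first round. In later rounds, $w$ belongs to the set left by the previous round. Hence $i=1$ and $w\in Q_{t-1,d}\setminus Q_{t,0}$, so $w$ is a local optimum. □

### 4.3 From formulas to independent sets

Fix an integer $\rho\ge1$, which will be the permitted error in the number of facilities. Replace each position by $R=2\rho+4$ *slots*, and let $K$ be the total number of slots. Carry out each step of the chain one slot at a time. Repeating the final arrangement as necessary, we obtain *states* $\tau=0,\dots,2^N-1$, where $N=\mathrm{poly}(|\Pi|)+O(\log\rho)$. An empty slot is regarded as holding the true constraint on no variables.

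We use a consistency graph in the style of Feige, Goldwasser, Lovász, Safra and Szegedy [8]. The vertices of $G$ are all pairs consisting of a slot and an assignment to at most three variables. Two vertices are adjacent if their assignments contradict each other. Let $U_\tau$ contain, for each slot, the vertices that assign exactly the variables of its constraint in state $\tau$ and satisfy that constraint.

For $|\tau-\tau'|\le1$, say that $S$ *fits* $(\tau,\tau')$ if $S$ is an independent subset of $U_\tau\cup U_{\tau'}$, and every vertex of $U_\tau\cap U_{\tau'}$ is in $S$ or has a neighbor in $S$. The assignments in such a set are consistent. An *extension* of $S$ is a total assignment that agrees with all of them.

**Lemma 6** *Let $S$ fit $(\tau,\tau')$.*

*(a) If $\tau=\tau'=0$, then $|S|=K$. If $\tau=\tau'=2^N-1$, then $|S|\le K-R$.*

*(b) If $|S|$ is within $\rho$ of $K-\rho-2$, then every extension of $S$ is a defect.*

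**Proof :** Let $a$ be any extension, and consider a slot with the same content in both states. We claim that it has one vertex in $S$ if $a$ satisfies its constraint, and none otherwise. Only the restriction of $a$ to the variables of the constraint can be in $S$. If this restriction satisfies the constraint, it lies in $U_\tau\cap U_{\tau'}$ and has no neighbor in $S$, so it is in $S$. This proves the claim, and (a) follows.

For (b), both states belong to one step, between $\Phi$ and $\Phi\wedge C$. Set aside a slot in the position of $C$ such that the two states agree on all other slots. This slot has at most two vertices in $S$. If $a$ violates $v$ of the other slots, then $K-|S|$ is within 1 of $v$. Since $2\le K-|S|\le2\rho+2$, we get $1\le v\le R-1$.

Each constraint of $\Phi$ occupies $R$ slots, so $a$ satisfies $\Phi$. Hence $a$ violates $C$, and some slot holds $C$ in both states. In particular, $S$ contains no vertex for $C$, so it mentions only variables of $\Phi$. Any assignment agreeing with $a$ on those variables is therefore another extension of $S$. By the claim, it violates $C$ too. □

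### 4.4 Computing with the dual variables

A *network* consists of:

- nodes $1,\dots,\nu$, each with an integer *bias* $b_g$;
- arcs $h\to g$, with $h<g$;
- unordered pairs of nodes, called *links*.

Arcs will carry numbers, and links will create edges of $H$. Suppose node $g$ has $p_g$ predecessors and $q_g$ links. Set
$$\Lambda=4+\max_g|b_g|,\qquad Z=(\Lambda+1)(\nu+2),$$
$$T_g=6Z+2\Lambda g,\qquad \ell_g=Z+b_g-\Lambda p_g-q_g .$$
Then $\Lambda+2\le\ell_g\le Z+\Lambda$ and $T_g\le8Z$.

The instance of the network has a facility for each node and one more, the *hub*. It has the following cities.

| City | Connection costs |
|---|---|
| One for the hub | $4Z$ to the hub |
| One for each node $g$ | $T_g$ to the hub, $T_g-\ell_g$ to $g$, and $T_g-\Lambda$ to each successor of $g$ |
| One for each link | $6Z$ to the hub, and $6Z-1$ to both ends of the link |

Every other edge is *far* and costs $12Z$. All costs lie in $[4Z,12Z]$, so the instance is metric.

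Let $\eta=10^{-4}$ and $\epsilon=\eta/(2n_c+4)$. Run Phase 1 on an arbitrary $\epsilon$-perturbation at price $z=Z+x\ge0$. If $j$ is the city of node $g$, define the *value* and the *surplus* of $g$ by
$$u_g=T_g-\alpha_j,\qquad s_g=b_g-x-\sum_{h\to g}u_h .$$
The value measures how early the city stops. Stopping early withholds that same amount from every successor.

**Lemma 7**

*(a) If $x\le3$, the hub is an isolated vertex of $H$. Two nodes can then be adjacent in $H$ only if they are linked, are joined by an arc, or have a common predecessor.*

*(b) If $-2\le x\le3$, linked nodes that are both paid are adjacent in $H$. Every node $g$ satisfies $|u_g-s_g^+|\le\eta$. It is paid if $s_g>\eta$ and unpaid if $s_g<-\eta$.*

*(c) Let $g$ have no arcs or links, and let $-1\le b_g\le2$. If $x<-2$, then $g$ is paid. If $x>3$, then $g$ is unpaid or $H$ is complete.*

**Proof :** (a) The hub's own city pays for it by time $4Z+z+2\epsilon<6Z-\epsilon$, before any other edge to the hub is tight. Every other city therefore stops no later than the moment its edge to the hub goes tight. These edges are not special, and no far edge becomes tight. The table gives the remaining possible adjacencies.

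(b) By time $T_g-\Lambda$, node $g$ has received at most $\ell_g-\Lambda+\epsilon$ from its own city, $\Lambda+2\epsilon$ from the city of each predecessor, and $1+2\epsilon$ from each of its links. The total is at most
$$Z+b_g-\Lambda+\eta\ \le\ Z-4+\eta\ <\ f_g .$$
So $g$ is still unpaid at time $T_g-\Lambda$.

Consequently, each link city is stopped by the hub. Its contribution to each end is within $2\epsilon$ of 1, which proves the assertion about links.

Likewise, the city of a node $h$ stops by time $T_h+\epsilon$, before any successor of $h$ is paid. It is therefore stopped by $h$ or by the hub, and this happens after time $T_h-\Lambda$. Its contribution to each successor is within $\epsilon$ of $\Lambda-u_h$.

At time $T_g-\Lambda$, the city of $g$ has a tight edge to $g$, and all other contributors to $g$ have stopped. If this city is still running at a later time $t$, then up to an error of $2n_c\epsilon$, node $g$ has received
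$$(t-T_g+\ell_g)+\sum_{h\to g}(\Lambda-u_h)+q_g\ =\ z+s_g+t-T_g .$$
So the payment would be completed at time $T_g-s_g+e$, for some $|e|\le(2n_c+1)\epsilon$. The city's edge to the hub goes tight at time $T_g+e'$, for some $|e'|\le\epsilon$. Node $g$ is paid exactly when the first time is no later than the second, and $u_g=\max(s_g-e,-e')$. This proves (b).

(c) Here $\ell_g=Z+b_g$. If $x<-2$, the city of $g$ can contribute at least $\ell_g-2\epsilon>f_g$ before reaching the hub, so $g$ is paid.

Let $x>3$. If no facility is paid by time $12Z+\epsilon$, then all edges become special and $H$ is complete. Otherwise all cities stop by that time, and each far edge carries at most $2\epsilon$.

In this case we claim that the city $j$ of $g$ has $\alpha_j\le\max(T_g,4Z+z)+4\epsilon$. If $4Z+z<12Z-3\epsilon$, this holds because the hub is paid by time $4Z+z+2\epsilon$. If not, it follows from $\alpha_j\le12Z+\epsilon$. Since $T_g-\ell_g\ge5Z$, node $g$ receives at most
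$$\max(Z+b_g,\ z-Z)+(2n_c+3)\epsilon\ <\ z-1+\eta\ <\ f_g .\qquad\square$$

### 4.5 Reading the price

In this subsection $-2\le x\le3$. We start with two nodes $r,r'$ of bias 3 and without predecessors. By Lemma 7, their values are within $\eta$ of $3-x$.

A *gate* with integer threshold $\theta$ is a node of bias $\theta+3$ whose predecessors are $r$ and some further nodes, its inputs. The value of $r$ cancels the term $-x$ in the surplus. If the inputs have total value $y$, the surplus is within $\eta$ of $\theta-y$, and the value is within $2\eta$ of $(\theta-y)^+$.

Write $\langle y\rangle=\min(1,y^+)$. A *module* is a constant number of gates that computes
$$\Big\langle\theta+\sum_l\lambda_ly_l\Big\rangle$$
with error at most $1/20$. It has at most three inputs, with values $y_l\in[-\frac12,\frac{11}2]$, and $\theta$ and the $\lambda_l$ are integers of absolute value at most 9.

Modules are built as follows. One gate computes $6-y_l$, and a second gate of threshold 7 turns this into $y_l+1$, with error at most $4\eta$. Make $\lambda_l$ copies of $y_l+1$ if $\lambda_l>0$, and $|\lambda_l|$ copies of $6-y_l$ if $\lambda_l<0$. A gate on all these copies, with a suitable threshold, computes $(1-\theta-\sum_l\lambda_ly_l)^+$. A last gate of threshold 1 gives the required function. The error is at most $(27\cdot4+4)\eta<1/20$.

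Say that a value *reads* $\beta\in\{0,1\}$ if it is within $1/10$ of $\beta$. The module $\langle5-3a-3b\rangle$ computes NAND on readable values, so any Boolean circuit can be simulated without accumulating error. If $a,b,c$ are outputs of modules and two of them read $\beta$, then the *majority* module $\langle3a+3b+3c-4\rangle$ reads $\beta$, whatever the third may be.

The next proof adapts two known devices. One is repeated folding of an interval, as in Telgarsky [14]. The other is taking several shifted readings of a real number, as in Daskalakis, Goldberg and Papadimitriou [7].

**Lemma 8** *With $|V(G)|\cdot\mathrm{poly}(|\Pi|,N)$ gates one can compute module outputs $o_v$, $v\in V(G)$, with the following property. For every $x\in[-2,3]$ and every $\epsilon$-perturbation, there are states with $|\tau-\tau'|\le1$ such that $o_v$ reads 1 for $v\in U_\tau\cap U_{\tau'}$ and reads 0 for $v\notin U_\tau\cup U_{\tau'}$. If $x\le0$, then $\tau=\tau'=0$. If $x\ge1$, then $\tau=\tau'=2^N-1$.*

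**Proof :** Using one module for each pair of angle brackets, compute
$$y_1=\langle3-u_{r'}\rangle,\qquad y_{l+1}=\big\langle\,3\langle9y_l-1\rangle-3\langle9y_l-7\rangle-1\,\big\rangle\quad(1\le l<N).$$
From now on, $y_l$ denotes the value actually obtained, including its error. If $y_l$ reads 0 or 1, then $y_{l+1}$ reads 0. If $1/3<y_l<2/3$, call $l$ *ambiguous*; then $y_{l+1}$ reads 1. So at most one index is ambiguous, and the values after it read $1,0,\dots,0$.

For each $\kappa\in\{3,4,5\}$, compute the vector $\gamma^\kappa$ with entries $\langle9y_l-\kappa\rangle$, $1\le l\le N$. At an unambiguous index, all three entries read 0 if $y_l\le1/3$, and all read 1 if $y_l\ge2/3$. At an ambiguous index, an entry is readable unless $\kappa<9y_l<\kappa+1$. Hence at least two of the three vectors are entirely readable.

Interpret a bit vector $\gamma$ as a Gray code: it names the state whose $l$-th binary digit, counted from the most significant, is $\gamma_1\oplus\dots\oplus\gamma_l$. Flipping a bit followed by $1,0,\dots,0$ exchanges the binary endings $01\cdots1$ and $10\cdots0$. Flipping the last bit changes only the last digit. So the readable vectors name at most two states $\tau,\tau'$, which are equal or consecutive.

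If $x\le0$, every $y_l$ reads 0 and the state is 0. If $x\ge1$, the values read $1,0,\dots,0$ and the state is $2^N-1$.

By Lemma 5, for each $v$ we can construct a Boolean circuit of polynomial size that decides $v\in U_\tau$ from the Gray code of $\tau$. Apply a copy of it to each of the three vectors, and let $o_v$ be the majority of the three outputs. □

### 4.6 Analysis

We complete the network with four kinds of nodes.

- **Controls.** For each $v\in V(G)$, add a gate $g_v$ of threshold 18 whose inputs are ten copies of $o_v+1$. For $-2\le x\le3$, its surplus is within $41\eta$ of $8-10o_v$.
- **Vertices.** Each $v\in V(G)$ becomes a node of bias 4, with $g_v$ as its only predecessor and with no successors. The edges of $G$ become links.
- **Guards.** Call $r$, $r'$ and all gates, including the controls, *circuit nodes*, and let $\mu$ be their number. Link each circuit node to a private *guard*, which has bias 4 and no arcs.
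- **Ballast.** Let $M=1+2\mu+|V(G)|$ be the number of facilities so far, counting the hub. Add $M$ nodes of bias $-1$ and $M$ nodes of bias 2, without arcs or links.

Set
$$k=1+\mu+M+(K-\rho-2).$$
Since $R\le K\le|V(G)|$, we have
$$M<k-\rho\qquad\text{and}\qquad k+\rho<2M. \tag{2}$$
Each ballast facility is the unique nearest facility of its own city, so $k<2M\le k_0$.

**Lemma 9** *Suppose Algorithm 1 opens $I$ on an $\epsilon$-perturbation at some price, and $\big||I|-k\big|\le\rho$. Then the assignments in $S=I\cap V(G)$ are consistent, and every extension of $S$ is a defect.*

**Proof :** If $x<-2$, all ballast nodes are paid and isolated, so $|I|\ge2M$. If $x>3$, no ballast node is paid or $H$ is complete, so $|I|\le M$. Both cases contradict (2). Hence $-2\le x\le3$. Take $\tau,\tau'$ from Lemma 8.

We first show that $S$ fits $(\tau,\tau')$. It is independent in $G$ because of the links.

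If $v\notin U_\tau\cup U_{\tau'}$, then $o_v\le1/10$, so $u_{g_v}\ge7-42\eta$. Then $s_v=4-x-u_{g_v}\le-1+42\eta$, and $v$ is unpaid.

If $v\in U_\tau\cap U_{\tau'}$, then $o_v\ge9/10$, so $s_{g_v}\le-1+41\eta$. Thus $g_v$ is unpaid and $u_{g_v}\le\eta$. Then $s_v\ge1-\eta$, and $v$ is paid. Since $g_v$ is unpaid and has no other successor, Lemma 7(a) shows that all neighbors of $v$ in $H$ are neighbors in $G$. By the maximality of $I$, either $v\in S$ or $v$ has a neighbor in $S$. So $S$ fits.

Next we count the rest of $I$. The hub is in $I$. Each guard has surplus $4-x\ge1$, so it is paid, and its only possible neighbor is its circuit node. Exactly one of these two is therefore in $I$. If $M'$ ballast nodes are paid, then
$$|I|-k=(M'-M)+|S|-(K-\rho-2).$$

If $x\le0$, then $M'\ge M$, and $|S|=K$ by Lemma 6(a). This gives $|I|\ge k+\rho+2$. If $x\ge1$, then $M'\le M$ and $|S|\le K-R$, which gives $|I|\le k-\rho-2$.

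Hence $0<x<1$. Exactly the ballast nodes of bias 2 are then paid, so $M'=M$ and Lemma 6(b) applies. □

**Theorem 10** *EXACT PRICE is PLS-complete. For every fixed $\delta>0$, it remains PLS-hard when $\epsilon=1$, the costs are integers of size $O(n^2)$, and any $I$ with $\big||I|-k\big|\le k^{1-\delta}$ is accepted.*

**Proof :** Membership is Theorem 4. For hardness, the network above has $\nu\le\rho\cdot\mathrm{poly}(|\Pi|,\log\rho)$ nodes, and $k\le\nu$. Take $\rho$ to be a sufficiently high power of $|\Pi|$, with exponent depending only on $\delta$. Then $k^{1-\delta}\le\rho$, and the construction takes polynomial time.

The biases are bounded by an absolute constant, so $Z=O(n)$. Algorithm 1 is invariant under scaling. Multiplying all costs by the integer $1/\epsilon=O(n)$ makes the tolerance 1 and the costs $O(n^2)$.

Given an accepted set $I$, take any extension of $I\cap V(G)$ and output its string $w$. By Lemmas 9 and 5, this is a local optimum of $\Pi$. □

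**Corollary 11** *Suppose no perturbation is allowed, and the input is a rational metric instance on which Algorithm 1 is promised to be able to open exactly $k$ facilities at some price. Finding such a price and set of facilities is PLS-hard.*

**Proof :** Apply (1), with $\epsilon=1$, to the instance of Theorem 10. The promise holds by Theorem 4, and any answer solves that instance. □

## 5 Tight example

We recall the rest of the randomized $k$-median algorithm of [10]. In Phase 2, a city with a special edge to an open facility is assigned to that facility. Any other city is assigned to its witness if the witness is open, and otherwise to an arbitrary open neighbor of the witness in $H$.

Binary search finds prices $z_2<z_1$ giving sets $B$ and $A$ respectively, with $|A|<k<|B|$. The prices differ by at most $c_{\min}/(12n_c^2)$, where $c_{\min}$ is the least positive cost. Define $a,b$ by $a+b=1$ and $a|A|+b|B|=k$. Let $B'\subseteq B$ consist of the facilities of $B$ nearest to the members of $A$, padded to size $|A|$.

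The algorithm opens $A$ with probability $a$, and $B'$ otherwise. Independently, it opens $k-|A|$ random members of $B\setminus B'$. A city assigned to $i_1\in A$ and to $i_2\in B\setminus B'$ uses the first open facility in the following list: $i_2$, then $i_1$, then the member of $B$ nearest to $i_1$.

Let $W\ge10$ be an integer and $\omega=1/W$. Our tree contains the path
$$h'\ \overset{\frac54-2\omega}{\text{———}}\ e\ \overset{\frac74-2\omega}{\text{———}}\ h\ \overset{1-\omega}{\text{———}}\ J\ \overset{1-\omega}{\text{———}}\ g\ \overset{1-\omega}{\text{———}}\ J'\ \overset{1-\omega}{\text{———}}\ g'\ \overset{1}{\text{———}}\ e'$$
and $W^3$ *satellites*, each joined to $g$ by an edge of length 1. The facilities are $h',h,g',g$ and the satellites, in this order. There are $W$ cities at each of $J$ and $J'$, and one city at each of $e$, $e'$ and the satellites. Let $k=W^3-W^2+2$.

Phase 2 builds its independent set greedily in the given order of facilities. It chooses among the open neighbors of a witness by the same order.

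**Lemma 12** *For $0<z\le1$, Algorithm 1 opens $h'$, $g'$ and all satellites. For $1<z\le2$, it opens $h$ and $g'$ and assigns the satellite cities to $h$. For $z>2$, it opens at most four facilities.*

**Proof :** Let $0<z\le2$. The cities at $J$ and $J'$ pay for $g$ at time $1-\omega+z\omega/2\le1$. By then they have contributed $z/2$ to each of $h$ and $g'$. The city at $e'$ completes the payment for $g'$ at time $1+z/2$.

The city at $e$ would complete $h$ at time $\frac74-2\omega+z/2$ and $h'$ at time $\frac54-2\omega+z$, and it stops at the earlier of these times. So $h'$ is paid exactly when $z\le1$, and $h$ exactly when $z\ge1$.

If $z\le1$, the satellites are paid and isolated. If $z>1$, they are unpaid, and their cities stop at time 1 with witness $g$. The edges of $H$ are those among $h'h$, $hg$ and $gg'$ whose ends are both paid. The first two assertions follow.

If $z>2$, nothing is paid by time 1, so every $\alpha_j>1$. Compare a satellite with $g$. The satellite's own city gives it exactly 1 more than it gives $g$. Each of the $2W$ cities at $J$ and $J'$ gives $g$ at least $\omega$ more than it gives the satellite, and all other cities are also closer to $g$. So the satellite receives at most $z-1$ and is unpaid. □

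**Theorem 13** *With the Phase 2 rule above, the randomized $k$-median algorithm of [10] outputs an assignment whose expected cost on these trees is at least $6-O(1/W)$ times the optimum.*

**Proof :** By Lemma 12, the search ends with $0<z_2\le1<z_1\le2$. So $A=\{h,g'\}$, the set $B$ consists of $h'$, $g'$ and the satellites, and $a=\omega$.

The distances from $h$ to $h'$, to a satellite and to $g'$ are $3-4\omega$, $3-2\omega$ and $4-4\omega$ respectively. Hence $B'=\{h',g'\}$.

For each satellite city, the probability that its satellite and $h$ are both closed is $ab$. The city is then assigned to $h'$, at distance $6(1-\omega)$. The expected cost is therefore at least
$$W^3\cdot ab\cdot6(1-\omega)=6(W-1)^2 .$$
Opening $g$ and $k-1$ satellites costs at most $(W^2-1)+2W+4+3$. The theorem follows. □

## 6 Discussion

The instances of Theorem 10 are easy to approximate, since all their costs lie within a factor of 3 of each other. What is hard is to reach $k$ facilities through a run of Algorithm 1. Phase 1 can evaluate a circuit on the digits of the price, and this lets a single Lagrange multiplier encode an arbitrary local search problem.

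Our reduction uses polynomially many well separated stopping times, and so it tolerates only inverse polynomial relative error. We do not know the complexity of EXACT PRICE when each cost may change by a fixed factor $1+\epsilon$. The results of [1, 6] for modified algorithms suggest that this case is easier. It would also be interesting to know whether the search for a multiplier is PLS-hard for other primal-dual algorithms, such as those used for the $k$-MST problem.

Theorem 13 leaves open the exact ratio of the derandomized algorithm of [10]. On our example that algorithm opens $A$, and its ratio tends to 3. The ratio obtained when cities are finally reassigned to their nearest open facilities is open as well.
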